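\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\prox}[1]{\operatorname{prox}_{#1}}
\newcommand{\gd}{\textbf{GD-CMA}}
\newcommand{\pd}{\textbf{PD-CMA}}

\title{On the Complexity of Weakly-convex Min-max Optimization\\ under Entropy Smoothness}
\author{Claude}
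\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study min-max problems whose coupling is $\rho$-weakly convex in $x\in\R^d$ and concave in a probability vector $y\in\R^n$. Smoothness $L_{yy}$ and strong concavity $\mu\ge0$ in $y$ are measured relative to the entropy. Let $\Delta$ be the initial gap and $\bar\mu=\max\{\mu\log n,\eps^2/\rho\}$. We prove that every randomized algorithm needs $\Omega(\rho L_{yy}\Delta/(\bar\mu\eps^2))$ queries to find an $\eps$-stationary point of the Moreau envelope of the max function, even if it may call the proximal operator of the coupling in $x$. This holds in polynomially large dimensions, once $\bar\mu$ is small compared with the other constants of the problem, which we take positive. In the same regime, a descent--ascent method without inner loops matches the bound up to a factor $\log n$. Up to that factor, the complexity is therefore linear in $L_{yy}/\mu$ under strong concavity and of order $\eps^{-4}$ under concavity alone. The corresponding Euclidean orders, $\sqrt{L_{yy}/\mu}$ and $\eps^{-3}$, cannot be attained.
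\end{abstract}

\section{Introduction}

In many min-max problems the maximizing variable is a probability vector. It weights the samples in distributionally robust learning, the groups in minimax fairness, and the inputs of a channel whose capacity is to be minimized. We consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\varphi(x),\qquad \varphi(x):=\sup_{y\in\Y}F(x,y),\qquad F(x,y):=\Phi(x,y)-h(y),
\end{equation}
where $\Y\subset\R^n$ is convex, the \emph{coupling} $\Phi$ is $\rho$-weakly convex in $x$ and concave in $y$, and the \emph{regularizer} $h$ is convex. Curvature in $y$ is compared with that of a convex kernel $\omega$, whose Bregman divergence we denote by $D$. Our main case is the simplex with the entropy:
\begin{equation}\label{eq:simplex}
\Y=\Big\{y\in\R^n_{>0}:\ \sum_j y_j=1\Big\},\qquad \omega(y)=\sum_j y_j\log y_j .
\end{equation}
Smoothness relative to the entropy is weaker than Lipschitz continuity of the gradient. For instance, the mutual information of any channel is concave and $1$-smooth relative to the entropy as a function of the input distribution, although its gradient may be unbounded.

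Tapia-Riera, Castera and Papadakis~\cite{TCP} analyzed two methods without inner loops for~\eqref{eq:problem} in the Euclidean, strongly concave case. One of them updates $x$ through the proximal operator of $\Phi(\cdot,y)$, which can then be a learned denoiser. Among the directions they leave open are Bregman geometries, nonsmooth couplings and the removal of strong concavity. We ask what the best algorithm can achieve there, when it has access to the same proximal operator.

The main result is a lower bound. To match it we use the mirror ascent step
\begin{equation}\label{eq:ascent}
\A_\eta(x,y)\in\operatorname*{argmax}_{v\in\Y}\Big\{\langle\nabla_y\Phi(x,y),v\rangle-h(v)-\mu_0D(v,y_0)-\tfrac1\eta D(v,y)\Big\},
\end{equation}
where $(x_0,y_0)$ is the initial point and $\mu_0\ge0$ is an optional regularization, in the following two algorithms.

\medskip
\noindent
\begin{minipage}[t]{0.48\textwidth}
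{\footnotesize Gradient Descent--Corrected Mirror Ascent}\\ (\gd)
\[
\begin{cases}
\tilde y_k=\A_{\eta_y}(x_k,y_k)\\
x_{k+1}=x_k-\eta_x\nabla_x\Phi(x_k,\tilde y_k)\\
y_{k+1}=\A_{\eta_y/2}(x_{k+1},y_k)
\end{cases}
\]
\end{minipage}\hfill
\begin{minipage}[t]{0.48\textwidth}
{\footnotesize Proximal Descent--Corrected Mirror Ascent}\\ (\pd)
\[
\begin{cases}
\tilde y_k=\A_{\eta_y}(x_k,y_k)\\
x_{k+1}=\prox{\eta_x\Phi(\cdot,\tilde y_k)}(x_k)\\
y_{k+1}=\A_{\eta_y/2}(x_{k+1},y_k)
\end{cases}
\]
\end{minipage}
\medskip

Without strong concavity $\varphi$ may be nonsmooth, so we measure stationarity through its Moreau envelope, as in~\cite{DD}.

\begin{definition}[$\eps$-stationary points]\label{def:stat}
For $x\in\R^d$ let $\hat x$ minimize $u\mapsto\varphi(u)+\rho\norm{u-x}^2$, and put $\res(x)=2\rho\norm{x-\hat x}$. The point $x$ is $\eps$-stationary if $\res(x)\le\eps$.
\end{definition}

If $\varphi$ is differentiable, then $\res(x)=\norm{\nabla\varphi(\hat x)}$.

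\subsection{Main contributions}

Let $L_{yy}$, $\mu$ and $L_{xy}$ be the relative smoothness, relative strong concavity and cross constants, and let $\Delta$ bound the initial gap (Assumption~\ref{ass:main}). Put
\begin{equation}\label{eq:mubar}
\bar\mu=\max\{\mu\log n,\ \eps^2/\rho\}.
\end{equation}

In the setting~\eqref{eq:simplex}, we show that every randomized algorithm needs $\Omega(\rho L_{yy}\Delta/(\bar\mu\eps^2))$ evaluations of $\Phi$, $\nabla\Phi$ and $\prox{\eta\Phi(\cdot,y)}$ with $\eta\rho<1$ (Theorem~\ref{thm:lower}). The theorem requires polynomially large dimensions. It also requires $\rho\Delta/\eps^2$, $L_{yy}/\bar\mu$ and $L_{xy}^2/(\rho\bar\mu)$ to exceed a universal constant. It covers both Definition~\ref{def:stat} and the criterion $\norm{\nabla\varphi(x)}\le\eps$.

We then match this bound, for Definition~\ref{def:stat}. Theorem~\ref{thm:upper} gives rates for \gd{} and \pd{}; for the latter, $\Phi$ may be nonsmooth in $x$. If in addition $L_{xy}^2\le\rho L_{yy}^2/\bar\mu$, then \pd{} is optimal up to a factor $\log n$ (Corollary~\ref{cor:tight}). For fixed positive $\rho,L_{xy},L_{yy},\Delta$, all the conditions on the constants hold once $\bar\mu$ is small. In that regime the complexity depends neither on $L_{xy}$ nor on the smoothness in $x$. Table~\ref{tab:main} compares the result with the Euclidean theory.

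\begin{table}[ht]
\centering
\caption{Optimal number of queries, up to logarithms, when $\rho$ and all smoothness constants equal $L$. Dimensions are large, and $\bar\mu$ is small.}\label{tab:main}
\begin{tabular}{lcc}
\toprule
& strongly concave ($\eps^2\le L\mu$) & concave\\
\midrule
Euclidean \cite{LJJ,ZYGKH,LTZJ,WGY} & $\sqrt{L/\mu}\;L\Delta\,\eps^{-2}$ & $L^2\operatorname{diam}(\Y)\,\Delta\,\eps^{-3}$\\
Entropy on the simplex (this paper) & $(L/\mu)\;L\Delta\,\eps^{-2}$ & $L^3\Delta\,\eps^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

For Lipschitz gradients, the Euclidean rates of Table~\ref{tab:main} are attained by accelerated methods~\cite{TJNO,LJJ}. Acceleration persists when the gradient is Lipschitz for a non-Euclidean norm that admits a suitable strongly convex kernel~\cite{OLR,Zhao}. The Euclidean lower bounds are due to~\cite{ZYGKH,LTZJ} under strong concavity, with an extension to randomized algorithms in~\cite{Wu}, and to~\cite{WGY,ZXS} under concavity.

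\textbf{Closely-related work on lower bounds.} \ Relative smoothness was developed in~\cite{BBT,LFN}. Dragomir et al.~\cite{DTAB} showed that relatively smooth \emph{convex minimization} cannot be accelerated when the kernel is chosen adversarially. Aguirre and Ostrovskii~\cite{AO} proved this for the entropy on the simplex, and theirs is the result closest to ours. It concerns the cost of a single inner problem in~\eqref{eq:problem}. We have to show that such a cost is paid $\rho\Delta/\eps^2$ times in succession. The successive inner problems must then be impossible to attack in parallel, must share one unit of probability mass, and must interact only weakly with $x$. We are not aware of an earlier lower bound specific to nonconvex min-max problems under relative smoothness.

Our proof is self-contained, but several of its devices are known. A smoothed extremum with ordered offsets goes back to~\cite{NY,GN}. The nonconvex chain along random directions comes from~\cite{CDHS}. Dual chains were inserted between primal coordinates in~\cite{ZYGKH,LTZJ}, and within a bounded dual domain in~\cite{WGY}.

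\textbf{Related work for \gd{} and \pd{}.} \ Compared with the methods of~\cite{TCP}, ours use a Bregman ascent step and perform it twice per iteration. This predictor--corrector pattern is that of Chen and Teboulle~\cite{CT94} and is related to mirror-prox~\cite{Nem}. A proximal step on a nonsmooth convex coupling is used in~\cite{BCS}, and extrapolation for weakly convex problems with bilinear coupling is studied in~\cite{TCP2}. Cohen and Teboulle~\cite{CoT} allow a Bregman step in strongly concave problems. Our analysis follows an exponential average of the iterates. Such an average is part of the algorithm in~\cite{ZXSL}, while here it appears only in the proof. The final step of the analysis adapts the Moreau envelope argument of~\cite{DD}.

\textbf{Organization.} \ Section~\ref{sec:prelim} states the assumptions and the oracle model. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bound. Two technical lemmas are proved in the appendix.

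\section{Preliminary}\label{sec:prelim}

\begin{notation}
The norm $\norm{\cdot}$ is Euclidean, $t_+=\max\{t,0\}$, and $\prox{\eta g}(x)$ minimizes $g+\frac1{2\eta}\norm{\cdot-x}^2$. For a differentiable $g$ we write $D_g(z',z)=g(z')-g(z)-\langle\nabla g(z),z'-z\rangle$, and $D=D_\omega$. A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\norm{\cdot}^2$ is convex.
\end{notation}

\subsection{Tools for Bregman steps}

Throughout, $\Phi$ and $h$ are real-valued, and $\omega$ and $\Phi(x,\cdot)$ are differentiable on an open set containing $\Y$. We use the following form of the three-point inequality~\cite{CT93}.

\begin{lemma}\label{lem:three}
Let $\psi-c\,\omega$ be convex on $\Y$, with $c\ge0$, and let $y^+$ minimize $\psi$ over $\Y$. Then $\psi(v)\ge\psi(y^+)+cD(v,y^+)$ for all $v\in\Y$.
\end{lemma}
\begin{proof}
For $t\in(0,1]$ and $v_t=y^++t(v-y^+)$,
\[
0\le\psi(v_t)-\psi(y^+)\le t\big[(\psi-c\omega)(v)-(\psi-c\omega)(y^+)\big]+c\big[\omega(v_t)-\omega(y^+)\big].
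\]
Divide by $t$ and let $t\to0$.
\end{proof}

\subsection{Ingredients for the complexity analysis}

\begin{assumption}\label{ass:main}
There are $\rho,\Delta>0$ and $L_{xy},L_{yy},\mu_\Phi,\mu_h\ge0$ such that, with $\mu=\mu_\Phi+\mu_h$:
\begin{enumerate}[label=(\roman*)]
\item $\Phi(\cdot,y)$ is $\rho$-weakly convex for every $y\in\Y$;
\item $L_{yy}\omega+\Phi(x,\cdot)$, $-\Phi(x,\cdot)-\mu_\Phi\omega$ and $h-\mu_h\omega$ are convex on $\Y$ for every $x$;
\item $\Phi(\cdot,y')-\Phi(\cdot,y)$ is Lipschitz with constant $L_{xy}\sqrt{2D(y',y)}$ for all $y,y'\in\Y$;
\item $\varphi$ is finite, and $F(x_0,v)+\frac\mu2D(v,y_0)\le\inf\varphi+\Delta$ for all $v\in\Y$.
\end{enumerate}
\end{assumption}

For $\omega=\frac12\norm{\cdot}^2$, items (i)--(iii) are block-wise conditions of the kind used in~\cite{TCP}. Item (iv) reduces to $\varphi(x_0)-\inf\varphi\le\Delta$ when $\mu=0$. By Lemma~\ref{lem:three}, it also does so when $y_0$ maximizes $F(x_0,\cdot)$.

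\begin{definition}[Oracle complexity]\label{def:oracle}
Fix $\rho,L_{xy},L_{yy},\mu,\Delta$. The class $\mathcal F_{d,n}$ consists of the problems that satisfy Assumption~\ref{ass:main} in the setting~\eqref{eq:simplex}, with $h=0$, $x_0=0$ and $y_0=(\frac1n,\dots,\frac1n)$. A query is a triple $(x,y,\eta)\in\R^d\times\Y\times(0,1/\rho)$. Its answer is
\[
\Phi(x,y),\qquad\nabla_y\Phi(x,y),\qquad\nabla_x\Phi(x,y)\ \text{(if it exists)},\qquad\prox{\eta\Phi(\cdot,y)}(x).
\]
An algorithm chooses its queries and its output as measurable functions of a random seed and of the previous answers. We denote by $\mathcal Q_n(\eps)$ the least $Q$ such that, for every $d$, some algorithm with $Q$ queries returns an $\eps$-stationary point with probability at least $1/2$ on every problem of $\mathcal F_{d,n}$.
\end{definition}

\section{Convergence analysis for \gd{} and \pd{}}\label{sec:upper}

In this section the kernel is arbitrary.

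\begin{assumption}\label{ass:alg}
\begin{enumerate}[label=(\roman*)]
\item The maximum in~\eqref{eq:ascent} is attained in $\Y$.
\item For \gd{}, $\nabla_x\Phi(\cdot,y)$ exists and is $L_{xx}$-Lipschitz for every $y$. For \pd{} this is not required, and $L_{xx}$ stands for $0$ in the formulas below.
\end{enumerate}
\end{assumption}

Item (i) holds on $\mathcal F_{d,n}$, where $\A_\eta(x,y)_j$ is proportional to $(y_j\exp(\eta\,\partial_{y_j}\Phi(x,y)))^{1/(1+\eta\mu_0)}$.

\begin{notation}
Let $R=\sup_{v\in\Y}D(v,y_0)$, which equals $\log n$ on $\mathcal F_{d,n}$. Put $\mu_1=\mu+\mu_0$ and $r=\mu_0R$, with $r=0$ if $\mu_0=0$. Finally, let $F_1(x,y)=F(x,y)-\mu_0D(y,y_0)$, so that $F-r\le F_1\le F$.
\end{notation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:main} and~\ref{ass:alg} hold, with $\mu_1>0$ and $r<\infty$. Suppose that $\eta_x,\eta_y>0$ satisfy
\begin{equation}\label{eq:steps}
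\eta_y(L_{yy}+\mu_1)\le1,\qquad12\rho\,\eta_x\le\mu_1\eta_y,\qquad\eta_x(L_{xx}+\eta_yL_{xy}^2)\le1 .
\end{equation}
Then the iterates of \gd{} and of \pd{} satisfy, for every $N\ge1$,
\[
\frac1N\sum_{k=0}^{N-1}\res(x_k)^2\le\frac{18(\Delta+r)}{\eta_xN}+8\rho r .
\]
\end{theorem}

The proof does not track the distance from $y_k$ to a maximizer. It starts from two inequalities that share one scalar,
\[
f_{k+1}=F_1(x_{k+1},\tilde y_k)+\tfrac12\eta_yL_{xy}^2\norm{x_{k+1}-x_k}^2 .
\]
Set $p=1/\eta_x$ for \pd{} and $p=1/\eta_x+\rho$ for \gd{}. Set also $q=2/\eta_y+\mu_h+\mu_0$.

\begin{lemma}\label{lem:step}
Under the hypotheses of Theorem~\ref{thm:upper}, for all $k\ge0$, $u\in\R^d$ and $v\in\Y$,
\begin{align}
f_{k+1}&\le F_1(u,\tilde y_k)+\tfrac p2\norm{u-x_k}^2-\tfrac{p-\rho}2\norm{u-x_{k+1}}^2,\label{eq:X}\\
F_1(x_{k+1},v)&\le f_{k+1}+(q-\mu_1)D(v,y_k)-qD(v,y_{k+1}).\label{eq:Y}
\end{align}
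\end{lemma}
\begin{proof}
By~\eqref{eq:steps} we have $\eta_x\rho\le1/12$ and $\eta_yL_{xy}^2\le1/\eta_x-L_{xx}$. For \pd{}, the point $x_{k+1}$ minimizes the $(p-\rho)$-strongly convex function $F_1(\cdot,\tilde y_k)+\frac p2\norm{\cdot-x_k}^2$, which gives~\eqref{eq:X}. For \gd{}, let $g=\nabla_x\Phi(x_k,\tilde y_k)$. The descent lemma gives
\begin{align*}
f_{k+1}&\le F_1(x_k,\tilde y_k)+\langle g,x_{k+1}-x_k\rangle+\tfrac1{2\eta_x}\norm{x_{k+1}-x_k}^2\\
&=F_1(x_k,\tilde y_k)+\langle g,u-x_k\rangle+\tfrac1{2\eta_x}\big(\norm{u-x_k}^2-\norm{u-x_{k+1}}^2\big),
\end{align*}
and weak convexity yields~\eqref{eq:X}.

Now let $y^+=\A_\eta(x,y)$, and let $\ell$ be the linearization of $\Phi(x,\cdot)$ at $y$. By Assumption~\ref{ass:main}(ii), $\Phi(x,v)\le\ell(v)-\mu_\Phi D(v,y)$ and $\ell(y^+)\le\Phi(x,y^+)+L_{yy}D(y^+,y)$. Together with Lemma~\ref{lem:three}, applied to~\eqref{eq:ascent}, this gives
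\begin{equation}\label{eq:mirror}
\begin{split}
F_1(x,v)\le{}&F_1(x,y^+)-(\tfrac1\eta-L_{yy})D(y^+,y)\\
&+(\tfrac1\eta-\mu_\Phi)D(v,y)-(\tfrac1\eta+\mu_h+\mu_0)D(v,y^+).
\end{split}
\end{equation}
We apply~\eqref{eq:mirror} to the second ascent step, and then to the first one with $v=y_{k+1}$. Since $\eta_yL_{yy}\le1$,
\begin{gather}
F_1(x_{k+1},v)\le F_1(x_{k+1},y_{k+1})-\tfrac1{\eta_y}D(y_{k+1},y_k)+(q-\mu_1)D(v,y_k)-qD(v,y_{k+1}),\label{eq:corr}\\
F_1(x_k,y_{k+1})-\tfrac1{\eta_y}D(y_{k+1},y_k)\le F_1(x_k,\tilde y_k)-\tfrac1{\eta_y}D(y_{k+1},\tilde y_k).\label{eq:pred}
\end{gather}
By Assumption~\ref{ass:main}(iii), replacing $x_k$ with $x_{k+1}$ on both sides of~\eqref{eq:pred} costs at most
\[
L_{xy}\norm{x_{k+1}-x_k}\sqrt{2D(y_{k+1},\tilde y_k)}\le\tfrac1{\eta_y}D(y_{k+1},\tilde y_k)+\tfrac12\eta_yL_{xy}^2\norm{x_{k+1}-x_k}^2 .
\]
Hence $F_1(x_{k+1},y_{k+1})-\frac1{\eta_y}D(y_{k+1},y_k)\le f_{k+1}$. Inserting this in~\eqref{eq:corr} proves~\eqref{eq:Y}.
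\end{proof}

\subsection{Control of an averaged iterate}

Let $\gamma=2\rho/p$. By~\eqref{eq:steps}, $\gamma\le\mu_1\eta_y/6\le1/6$ and $q\le3/\eta_y$, so that $\gamma q\le\mu_1/2$. Define
\[
\bar x_0=x_0,\qquad\bar x_{k+1}=(1-\gamma)\bar x_k+\gamma x_{k+1},\qquad\delta_k=\norm{\bar x_k-x_k}^2,\qquad\delta_k^+=\norm{\bar x_k-x_{k+1}}^2 .
\]
Then $\delta_0=0$ and $\delta_{k+1}=(1-\gamma)^2\delta_k^+$. Define also
\begin{equation}\label{eq:G}
G_0=\inf\varphi+\Delta,\qquad G_{k+1}=(1-\gamma)G_k+\gamma f_{k+1}+\tfrac\rho2\gamma(1-\gamma)\delta_k^+ .
\end{equation}

\begin{lemma}\label{lem:average}
Under the hypotheses of Theorem~\ref{thm:upper}, we have $\varphi(\bar x_k)\le G_k+r$ for all $k$, and
\[
\rho\sum_{k\ge0}\delta_k^+\le\frac{4(\Delta+r)}{3\gamma}.
\]
\end{lemma}
\begin{proof}
We show by induction that
\begin{equation}\label{eq:invariant}
F_1(\bar x_k,v)+\gamma qD(v,y_k)\le G_k\qquad\text{for all }v\in\Y .
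\end{equation}
For $k=0$ this follows from Assumption~\ref{ass:main}(iv), since $\gamma q-\mu_0\le\mu/2$. Suppose that it holds for $k$. Weak convexity and~\eqref{eq:Y} give
\begin{align*}
F_1(\bar x_{k+1},v)&\le(1-\gamma)F_1(\bar x_k,v)+\gamma F_1(x_{k+1},v)+\tfrac\rho2\gamma(1-\gamma)\delta_k^+\\
&\le G_{k+1}+\gamma(\gamma q-\mu_1)D(v,y_k)-\gamma qD(v,y_{k+1}).
\end{align*}
As $\gamma q\le\mu_1$, this proves~\eqref{eq:invariant}. Taking the supremum over $v$ gives the first claim.

Next, use~\eqref{eq:X} with $u=\bar x_k$ and~\eqref{eq:invariant} with $v=\tilde y_k$. We obtain $\gamma(f_{k+1}-G_k)\le\rho\delta_k-\rho(1-\frac\gamma2)\delta_k^+$. Therefore $V_k=G_k+\rho\delta_k$ satisfies
\[
V_{k+1}-V_k\le\rho\delta_k^+\Big[-1+\tfrac\gamma2+\tfrac{\gamma(1-\gamma)}2+(1-\gamma)^2\Big]=-\rho\gamma\big(1-\tfrac\gamma2\big)\delta_k^+\le-\tfrac34\rho\gamma\,\delta_k^+ .
\]
The second claim follows from $V_0=\inf\varphi+\Delta$ and $V_k\ge\inf\varphi-r$.
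\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $E_k=\varphi(\hat x_k)+\rho\norm{\hat x_k-x_k}^2$ be the value of the Moreau envelope at $x_k$. Since $E_{k+1}\le\varphi(\hat x_k)+\rho\norm{\hat x_k-x_{k+1}}^2$, we have
\[
\rho\norm{\hat x_k-x_{k+1}}^2\ge E_{k+1}-E_k+\rho\norm{\hat x_k-x_k}^2 .
\]
We insert this in~\eqref{eq:X} with $u=\hat x_k$, and use $F_1(\hat x_k,\tilde y_k)\le\varphi(\hat x_k)$:
\begin{equation}\label{eq:env}
\frac{\res(x_k)^2}{8\rho}=\frac\rho2\norm{\hat x_k-x_k}^2\le E_k-f_{k+1}+\frac{p-\rho}{2\rho}(E_k-E_{k+1}).
\end{equation}
By Lemma~\ref{lem:average}, $E_k\le\varphi(\bar x_k)+\rho\delta_k\le G_k+r+\rho\delta_k$. With~\eqref{eq:G}, this gives
\[
E_k-f_{k+1}\le r+\frac{G_k-G_{k+1}}\gamma+\rho\delta_k+\frac\rho2\delta_k^+ .
\]
We sum over $k<N$. We have $G_0-G_N\le\Delta+r$, $E_0-E_N\le\Delta$ and $0\le\frac{p-\rho}{2\rho}\le\frac1\gamma$. Moreover $\sum_k\delta_k\le\sum_k\delta_k^+$, so by Lemma~\ref{lem:average} the last two terms sum to at most $2(\Delta+r)/\gamma$. Thus~\eqref{eq:env} yields
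\[
\frac1{8\rho}\sum_{k=0}^{N-1}\res(x_k)^2\le Nr+\frac{4(\Delta+r)}\gamma .
\]
It remains to note that $32\rho/\gamma=16p\le16\cdot\frac{13}{12\eta_x}\le18/\eta_x$.
\end{proof}

\subsection{On the step-size}

The conditions~\eqref{eq:steps} hold for
\begin{equation}\label{eq:tuned}
\frac1{\eta_y}=L_{yy}+\mu_1+L_{xy}\sqrt{\frac{\mu_1}\rho},\qquad
\frac1{\eta_x}=L_{xx}+12\rho\Big(1+\frac{L_{yy}}{\mu_1}+\frac{L_{xy}}{\sqrt{\rho\mu_1}}\Big),
\end{equation}
because then $\eta_yL_{xy}^2\le L_{xy}\sqrt{\rho/\mu_1}$. Theorem~\ref{thm:upper} gives the following rates.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{ass:main} and~\ref{ass:alg} hold, let $\eps^2\le\rho\Delta$, and use~\eqref{eq:tuned}. The mean of $\res(x_k)^2$ over $k<N$ is at most $\eps^2$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item If $\mu>0$ and $\mu_0=0$, for some $N=\mathcal O\big(\big(L_{xx}+\rho+L_{xy}\sqrt{\rho/\mu}+\rho L_{yy}/\mu\big)\Delta\,\eps^{-2}\big)$.
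\item If $0<R<\infty$ and $\mu_0=\eps^2/(16\rho R)$, for some
\[
N=\mathcal O\Big(\frac{(L_{xx}+\rho)\Delta}{\eps^2}+\frac{\rho L_{xy}\sqrt R\,\Delta}{\eps^3}+\frac{\rho^2L_{yy}R\,\Delta}{\eps^4}\Big).
\]
\end{enumerate}
\end{corollary}

The terms in $L_{xy}$ have the accelerated orders $\mu^{-1/2}$ and $\eps^{-3}$. The terms in $L_{yy}$ do not, and we now show that for the entropy no algorithm improves them by more than a logarithm.

\section{Lower bound for all algorithms}\label{sec:lower}

From now on we work in the setting~\eqref{eq:simplex}, with $\bar\mu$ as in~\eqref{eq:mubar}.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Let $\rho,L_{xy},L_{yy},\Delta,\eps>0$, $\mu\ge0$ and $n$ satisfy
\begin{equation}\label{eq:regime}
n\ge\Big(\frac{\rho^2L_{yy}\Delta}{\eps^4}\Big)^5,\qquad\rho\Delta\ge C\eps^2,\qquad L_{yy}\ge C\bar\mu,\qquad L_{xy}^2\ge C\rho\bar\mu .
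\end{equation}
Then there is $d\le(\rho^2L_{yy}\Delta/\eps^4)^3$ such that, for every algorithm making at most
\[
\frac{\rho L_{yy}\Delta}{C\,\bar\mu\,\eps^2}
\]
queries, there is a problem in $\mathcal F_{d,n}$ on which its output $x$ satisfies both $\res(x)>\eps$ and $\norm{\nabla\varphi(x)}>\eps$ with probability at least $3/4$. In this problem $\Phi$ and $\varphi$ are differentiable, $\nabla_x\Phi(\cdot,y)$ is $\rho$-Lipschitz, and $y_0$ maximizes $\Phi(x_0,\cdot)$.
\end{theorem}

The hard problem has $S$ stages. To pass a stage, $x$ must move along a hidden direction. This direction is revealed only when $y$ puts mass on a hidden coordinate, the last of a list of $T+1$ coordinates that we call \emph{pins}. The pins are revealed one at a time, and only after the previous stage has been passed. Near stationarity, a single stage draws a significant amount of mass.

\subsection{The hard problem}

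We first build a normalized problem. Let $B=344$. Fix integers $S\ge1$, $T\ge2$ and $n$, and a real number $M$, such that
\begin{equation}\label{eq:param}
M\ge40BT,\qquad n\ge32Q^4M,\qquad\text{where }Q=S(T+1).
\end{equation}
Put $\theta=1/S$, $\tau=M/(20T\log n)$ and $m=2400Q^2$.

\paragraph{Locks.} Let $a(w)=-\log(1-w/2)$ for $w\in[0,1]$. This function is strictly convex, with $a(0)=0$ and $\frac12\le a'\le1$. For $J\ge1$ and $z\in\R_{\ge0}^{J+1}$, define
\begin{equation}\label{eq:lock}
\Lambda(z_0,\dots,z_J)=\min_{w\ge0,\ \sum_sw_s=1}\ \Big\{\sum_{s=0}^Jz_s\,a(w_s)+\theta\,a\Big(\sum_{s=0}^J\frac sJ\,w_s\Big)\Big\}.
\end{equation}
We call $\Lambda$ a lock. It behaves like a smoothed minimum in which a small entry hides all later entries.

\begin{lemma}\label{lem:lock}
For $z\ge0$, the minimizer $w$ in~\eqref{eq:lock} is unique, and the following hold.
\begin{enumerate}[label=(\roman*)]
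\item If $w_s>0$, then $z_s\le2(z_l+\theta)$ for every $l$.
\item If $z_l<\theta/(2J)$, then $\Lambda(z)$ does not depend on $z_{l+1},\dots,z_J\ge0$. If this holds with $l=0$, then $\Lambda(z)=a(1)z_0$.
\item $\Lambda$ is concave and continuously differentiable on $\R_{\ge0}^{J+1}$, with $\partial_s\Lambda(z)=a(w_s)$.
\item $\Lambda(z)+\sum_sz_s\log z_s$ is convex.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:lock}.

\paragraph{Primal variables.} Write $x=(x^{(0)},\dots,x^{(S)})$ with $x^{(i)}\in\R^m$, so that $d=m(S+1)$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[5,\infty)$. Given unit vectors $u_0,\dots,u_S\in\R^m$, let
\[
t_i=t_i(x)=\chi\big(\|x^{(i)}\|\big)\,\langle u_i,x^{(i)}\rangle\in[-5,5].
\]
The gradient and the Hessian of $t_i$ are bounded in norm by universal constants. We use the three $C^2$ functions
\[
b(t)=(2-t)_+^3,\qquad c(t)=14B\,(t-1)_+^3,\qquad\sigma(t)=(t-\tfrac12)_+^3 .
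\]
On $[-5,5]$ they satisfy $b\le B-1$ and $0\le c'\le14B\sigma'$.

\paragraph{Dual variables.} Fix $Q$ disjoint subsets of $\{1,\dots,n\}$, each of size $\lfloor n/Q\rfloor$, indexed by the pairs $(i,s)$ with $1\le i\le S$ and $0\le s\le T$. Choose one pin $\pi_{i,s}$ in each subset, and let
\[
z_{i,s}=M\,y_{\pi_{i,s}}\quad(0<s<T),\qquad z_{i,s}=\tfrac MT\,y_{\pi_{i,s}}\quad(s\in\{0,T\}).
\]
Only the two end pins of a stage interact with $x$. The factor $1/T$ makes this interaction weak.

\paragraph{The coupling.} Define
\begin{align}
\Psi_i(x,y)&=\Lambda\big(c(t_{i-1}),z_{i,0}\big)+\Lambda(z_{i,0},\dots,z_{i,T})+\Lambda\big(z_{i,T},b(t_i)\big)-a(1)(z_{i,0}+z_{i,T}),\label{eq:stage}\\
\Theta(x)&=b(t_0)+\sum_{i=1}^S\sigma(t_i)\,b(t_{i-1})-15B\sum_{i=0}^S\sigma(t_i)+\sum_{i=0}^SP(x^{(i)}),\notag\\
\Phi(x,y)&=\Theta(x)+\sum_{i=1}^S\Psi_i(x,y)-\tau\sum_{j=1}^ny_j\log(ny_j).\label{eq:hard}
\end{align}
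Here $P(\xi)=C_P(\norm\xi-3)_+^2$ is convex. Each block $x^{(i)}$ occurs in a bounded number of terms, and $0\le\partial_s\Lambda\le1$. Hence the terms other than $P$ contribute at most a universal constant to $\norm{\nabla_{x^{(i)}}\Phi}$. We fix a universal $C_P$ so large that
\begin{equation}\label{eq:confine}
\|x^{(i)}\|\ge4\quad\Longrightarrow\quad\norm{\nabla_{x^{(i)}}\Phi(x,y)}\ge1 .
\end{equation}

\begin{lemma}[Regularity]\label{lem:regular}
There is a universal constant $K\ge1$ such that, for every choice of directions and pins:
\begin{enumerate}[label=(\roman*)]
\item $\nabla_x\Phi(\cdot,y)$ and the functions $t_i$ are $K$-Lipschitz;
\item $\Phi(x,\cdot)$ has a unique maximizer $y^*(x)\in\Y$, $\nabla\varphi(x)=\nabla_x\Phi(x,y^*(x))$, and $y^*(0)=y_0$;
\item Assumption~\ref{ass:main} holds with $h=0$ and
\[
\rho=K,\qquad L_{yy}=3M,\qquad\mu=\tau,\qquad L_{xy}^2=4KM/T,\qquad\Delta=KS .
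\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:regular}.

\subsection{Control of $\norm{\nabla\varphi}$}

In this subsection everything is evaluated at $(x,y^*(x))$. For $1\le i\le S$, let $A_i\in[0,1]$ be the derivative of the third lock in~\eqref{eq:stage} with respect to its entry $b(t_i)$.

\begin{lemma}\label{lem:open}
Let $1\le i\le S$. If $t_j>2$ for all $j<i$ and $t_j<1$ for all $j\ge i$, then $A_i\ge1/4$.
\end{lemma}
\begin{proof}
Let $y=y^*(x)$ and $g=\nabla_y\sum_j\Psi_j(x,y)$. The optimality conditions give $\nu>0$ such that $y_l=\nu\exp(g_l/\tau)$ for every coordinate $l$. If $l$ is not a pin, then $g_l=0$ and $y_l=\nu$. At least half of the coordinates are not pins, so $\nu\le2/n\le\theta/M$.

Consider any stage $j$, and drop the index $j$ from $z$ and $\pi$. Let $w^-$, $w$ and $w^+$ be the minimizers of its three locks. By Lemma~\ref{lem:lock}(iii),
\begin{equation}\label{eq:g}
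\begin{gathered}
g_{\pi_0}=\tfrac MT\big[a(w_1^-)+a(w_0)-a(1)\big],\qquad g_{\pi_T}=\tfrac MT\big[a(w_T)+a(w_0^+)-a(1)\big],\\
g_{\pi_s}=M\,a(w_s)\quad(0<s<T).
\end{gathered}
\end{equation}

\emph{The pins carry at most half of the mass.} If $z_s>\theta$, then $y_{\pi_s}>\nu$, hence $g_{\pi_s}>0$. By~\eqref{eq:g} this forces $w_s>0$. It also forces $w_1^->0$ if $s=0$, and $w_0^+>0$ if $s=T$. Lemma~\ref{lem:lock}(i) therefore gives, in all cases,
\[
z_0\le2(c(t_{j-1})+\theta),\qquad z_T\le2(b(t_j)+\theta),\qquad z_s\le2(\min\{z_0,z_T\}+\theta).
\]
Consequently
\begin{equation}\label{eq:zbound}
z_{j,s}\le4\min\{c(t_{j-1}),b(t_j)\}+6\theta\qquad(0\le s\le T).
\end{equation}
The minimum vanishes for $j\ne i$ and is at most $B$ for $j=i$. The pins of stage $j$ have total mass at most $\frac{3T}M\max_sz_{j,s}$. All pins together thus have mass at most $\frac{3T}M(4B+6)\le\frac12$.

\emph{The locks of stage $i$ transmit.} By the previous step, $\nu\ge1/(2n)$ and $y_l\le1/2$ for every pin $l$. Hence
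\[
g_l=\tau\log(y_l/\nu)\le\tau\log n=\frac M{20T}\qquad\text{for every pin }l .
\]
Take $j=i$. By~\eqref{eq:zbound}, $c(t_{i-1})\ge14B>2(z_0+\theta)$. Lemma~\ref{lem:lock}(i) then gives $w_0^-=0$, that is, $w_1^-=1$. From~\eqref{eq:g} and $a(w)\ge w/2$ we get $w_0\le\frac1{10}$ and $w_s\le\frac1{10T}$ for $0<s<T$. Thus $w_T\ge\frac45$, and
\[
a(w_0^+)\le\tfrac1{20}+a(1)-a(w_T)\le\tfrac1{20}+\tfrac15=\tfrac14 .
\]
It follows that $w_0^+\le\frac12$ and $A_i=a(w_1^+)\ge\frac14$.
\end{proof}

\begin{lemma}\label{lem:gradient}
If $t_S(x)<1$, then $\norm{\nabla\varphi(x)}\ge\frac1{10}$. If $t_S(x)<\frac12$, then also $\res(x)\ge\frac1{10}$, where $\res$ is defined with $\rho=K$.
\end{lemma}
\begin{proof}
Suppose that $t_S<1$ and $\norm{\nabla\varphi(x)}<\frac1{10}$. By~\eqref{eq:confine}, all blocks have norm less than $4$. So $t_i=\langle u_i,x^{(i)}\rangle$ near $x$, and
\[
\nabla_{x^{(i)}}\varphi(x)=-\beta_iu_i+\nabla P(x^{(i)}),
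\]
where $-\beta_i$ is the partial derivative of~\eqref{eq:hard} with respect to $t_i$. Use the conventions $A_0=1$ and $b(t_{-1})=\sigma(t_{S+1})=0$. Since $0\le\partial_0\Lambda\le1$,
\begin{equation}\label{eq:force}
\begin{split}
\beta_i&\ge\big(A_i+\sigma(t_{i+1})\big)|b'(t_i)|+\big(15B-b(t_{i-1})\big)\sigma'(t_i)-c'(t_i)\\
&\ge\big(A_i+\sigma(t_{i+1})\big)|b'(t_i)|+\sigma'(t_i).
\end{split}
\end{equation}
The function $P$ is convex and minimal at $3u_i$, so $\langle\nabla P(x^{(i)}),x^{(i)}-3u_i\rangle\ge0$. For every $i$ with $t_i\le2$, we deduce
\begin{equation}\label{eq:small}
\beta_i\le\beta_i(3-t_i)\le\langle\nabla_{x^{(i)}}\varphi(x),x^{(i)}-3u_i\rangle\le7\norm{\nabla\varphi(x)}<\tfrac34 .
\end{equation}

We compare~\eqref{eq:force} and~\eqref{eq:small}. As $\sigma'\ge\frac34$ on $[1,2]$, no $t_i$ lies in $[1,2]$. If $t_i<1$, then $|b'(t_i)|\ge3$, so
\begin{equation}\label{eq:quarter}
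A_i+\sigma(t_{i+1})<\tfrac14 .
\end{equation}
This excludes $i=0$. For $i<S$ it also excludes $t_{i+1}>2$, so that $t_{i+1}<1$. The smallest index $i$ with $t_i<1$ therefore satisfies the hypotheses of Lemma~\ref{lem:open}. Then $A_i\ge\frac14$, which contradicts~\eqref{eq:quarter}.

For the second claim, suppose that $t_S(x)<\frac12$ and $\res(x)<\frac1{10}$. Then $\norm{x-\hat x}<\frac1{20K}$, so $t_S(\hat x)<1$. The first claim gives $\res(x)=\norm{\nabla\varphi(\hat x)}\ge\frac1{10}$, a contradiction.
\end{proof}

\subsection{Control of the revealed information}

\begin{lemma}\label{lem:info}
Draw each $u_i$ uniformly on the unit sphere and each pin uniformly in its subset, all independently. For every deterministic algorithm making $Q$ queries to~\eqref{eq:hard}, with $\eta<1/K$, the output satisfies $t_S<\frac12$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Number the pins from $1$ to $Q$ in the lexicographic order of $(i,s)$. Call a pin $\pi$ \emph{light} at $y$ if $My_\pi<\theta/(2T)$. Let pin $k$ be $\pi_{i,s}$. We define two objects.
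\begin{itemize}
\item $U_k\subset\R^d\times\R^n_{>0}$ is the open set on which the pins $k,\dots,Q$ are light and $t_j<\frac12$ for all $j\ge i$.
\item $\Phi_k$ is obtained from~\eqref{eq:hard} by replacing with $0$ the variables $z$ of the pins $k+1,\dots,Q$ and the variables $t_j$ with $j\ge i$.
\end{itemize}
The function $\Phi_k$ depends only on the pins $1,\dots,k$ and on $u_0,\dots,u_{i-1}$. It is differentiable, and the proof of Lemma~\ref{lem:regular}(i) shows that it is $K$-weakly convex in $x$.

\emph{We have $\Phi=\Phi_k$ on $U_k$.} The following statements hold on $U_k$ for both functions, by Lemma~\ref{lem:lock}(ii). For $j>i$, we have $c(t_{j-1})=0$ and $z_{j,0},z_{j,T}<\theta/(2T)$. The three locks of $\Psi_j$ thus equal $0$, $a(1)z_{j,0}$ and $a(1)z_{j,T}$, and $\Psi_j=0$. In $\Psi_i$, the third lock cancels the term $-a(1)z_{i,T}$, and the second lock does not depend on $z_{i,s+1},\dots,z_{i,T}$. In $\Theta$, every term containing some $t_j$ with $j\ge i$ has a factor $\sigma(t_l)=0$ with $l\ge i$. No other term is affected by the replacement.

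\emph{A simulated run.} Run the algorithm, answering its $k$-th query $(x_k,y_k,\eta_k)$ with the function $\Phi_k$. Let $x_k^+$ be the proximal point in that answer, and let $x_{\rm out}$ be the output. Let $\mathcal E$ be the event that $(x_k,y_k)$ and $(x_k^+,y_k)$ belong to $U_k$ for every $k$, and that $t_S(x_{\rm out})<\frac12$.

In this run, $y_k$ is independent of the pins $k,\dots,Q$. Each subset has at least $n/(2Q)\ge16Q^3M$ elements, while at most $2TSM\le2QM$ coordinates of $y_k$ are of size $\theta/(2TM)$ or more. So each of these pins fails to be light at $y_k$ with probability at most $1/(8Q^2)$. There are at most $Q^2$ such events.

Similarly, $x_k$ and $x_k^+$ are independent of $u_i,\dots,u_S$, and $x_{\rm out}$ is independent of $u_S$. If a point $x$ is independent of $u_j$, then $\mathbb E[t_j(x)^2]\le25/m$, so $t_j(x)\ge\frac12$ has probability at most $100/m$. There are at most $2QS+1\le3Q^2$ such events. Altogether,
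\[
\mathbb P(\mathcal E)\ge1-\frac18-\frac{300Q^2}m=\frac34 .
\]

\emph{On $\mathcal E$, the simulated answers are the true ones.} Since $U_k$ is open, $\Phi$ and $\Phi_k$ have the same value and gradient at $(x_k,y_k)$ and at $(x_k^+,y_k)$. In particular, $x_k^+$ is a critical point of the strongly convex function $\Phi(\cdot,y_k)+\frac1{2\eta_k}\norm{\cdot-x_k}^2$, so it is the true proximal point. By induction on $k$, the true run and the simulated run coincide on $\mathcal E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It remains to rescale the normalized problem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $C_1=48000BK$ and
\[
\alpha=\frac{400K\eps^2}\rho,\qquad\ell=\frac{20K\eps}\rho,\qquad M=\frac{L_{yy}}{3\alpha},\qquad S=\Big\lfloor\frac\Delta{K\alpha}\Big\rfloor,\qquad T=\Big\lfloor\frac{L_{yy}}{C_1\bar\mu}\Big\rfloor .
\]
If $C$ is large enough, \eqref{eq:regime} gives $S\ge1$ and $T\ge2$, so each floor is at least half of its argument. From $\bar\mu\ge\eps^2/\rho$ we get $40BT\le M$. In particular $Q\le SM$. Since $20SM\le\rho^2L_{yy}\Delta/\eps^4$, we obtain
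\[
32Q^4M\le(2SM)^5\le n,\qquad d=2400Q^2(S+1)\le(20SM)^3\le\Big(\frac{\rho^2L_{yy}\Delta}{\eps^4}\Big)^3 .
\]
Thus~\eqref{eq:param} holds.

Consider the coupling $\alpha\Phi(x/\ell,y)$, with $\Phi$ given by~\eqref{eq:hard}. By Lemma~\ref{lem:regular}, its gradient in $x$ is Lipschitz with constant $\alpha K/\ell^2=\rho$. Its relative smoothness constant is $3\alpha M=L_{yy}$, and its initial gap is at most $\alpha KS\le\Delta$. Its strong concavity constant and its squared cross constant are, respectively,
\[
\alpha\tau=\frac{L_{yy}}{60T\log n}\ge\frac{\bar\mu}{\log n}\ge\mu,\qquad
\frac{\alpha^2}{\ell^2}\cdot\frac{4KM}T=\frac{4\rho L_{yy}}{3T}\le3C_1\rho\bar\mu\le L_{xy}^2,
\]
provided that $C\ge3C_1$. So the problem belongs to $\mathcal F_{d,n}$ and has the additional properties stated in the theorem.

Queries to the rescaled problem correspond one-to-one to queries to $\Phi$ with $\eta<1/K$. Both $\res$ and $\norm{\nabla\varphi}$ are multiplied by $\alpha/\ell=20\eps$. Fix the seed of an algorithm that makes at most $Q$ queries. By Lemmas~\ref{lem:gradient} and~\ref{lem:info}, both quantities are at least $2\eps$ at its output, with probability at least $3/4$ over the directions and pins. By Fubini's theorem, there is one choice of directions and pins for which this holds with probability at least $3/4$ over the seed. Finally,
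\[
Q\ge ST\ge\frac{\rho L_{yy}\Delta}{1600K^2C_1\,\bar\mu\,\eps^2}.\qedhere
\]
\end{proof}

\subsection{On optimality}

\begin{corollary}\label{cor:tight}
Assume~\eqref{eq:regime} and $L_{xy}^2\le\rho L_{yy}^2/\bar\mu$. There is a universal constant $C'$ such that
\[
\frac1{C'}\,\frac{\rho L_{yy}\Delta}{\bar\mu\,\eps^2}\ \le\ \mathcal Q_n(\eps)\ \le\ C'\log n\ \frac{\rho L_{yy}\Delta}{\bar\mu\,\eps^2}.
\]
The upper bound is attained by \pd{}, returning an iterate chosen uniformly at random.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $\mu_0=\eps^2/(32\rho\log n)$ and the step-sizes~\eqref{eq:tuned}. Then $8\rho r=\eps^2/4$, $r\le\Delta$ and $\mu_1\ge\bar\mu/(32\log n)$. Since $L_{xy}/\sqrt{\rho\bar\mu}\le L_{yy}/\bar\mu$, we have $1/\eta_x=\mathcal O(\rho L_{yy}\log n/\bar\mu)$. For $N=\lceil144\Delta/(\eta_x\eps^2)\rceil$, Theorem~\ref{thm:upper} bounds the mean of $\res(x_k)^2$ by $\eps^2/2$. We conclude by Markov's inequality, since each iteration uses three queries.
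\end{proof}

\begin{remark}
On the subclass where $\nabla_x\Phi(\cdot,y)$ is $L_{xx}$-Lipschitz, with $\rho\le L_{xx}\le\rho L_{yy}/\bar\mu$, both bounds remain valid and \gd{} also attains the upper one. In this range, access to the proximal operator saves at most a factor of order $\log n$.
\end{remark}

\begin{remark}
The lower bound needs $n$ to grow polynomially in $1/\eps$. For $\mu>0$ it therefore applies when $\mu\log(1/\eps)$ is small, and does not describe the limit $\eps\to0$ at fixed $\mu$. For $\mu=0$ it applies to every sufficiently small $\eps$ and reads $\Omega(\rho^2L_{yy}\Delta\,\eps^{-4})$, with no logarithm.
\end{remark}

\section{Conclusions and perspectives}

In the regime of Corollary~\ref{cor:tight}, we determined the query complexity of weakly convex--concave problems that are smooth relative to the entropy, up to a factor $\log n$. It is the product of the number $\rho\Delta/\eps^2$ of nonconvex steps and the non-accelerated condition number $L_{yy}/\bar\mu$. Inner loops, momentum and randomization improve on \pd{} by at most that logarithm.

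Three questions remain. The first is to close the factor $\log n$. The second concerns the regime $L_{xy}^2>\rho L_{yy}^2/\bar\mu$, which contains the couplings that are linear in $y$; we do not know whether the terms in $L_{xy}$ of Corollary~\ref{cor:rates} are optimal there. The third is to prove lower bounds for other kernels, such as the Burg entropy used in Poisson imaging.

\appendix

\section{Proof of Lemma~\ref{lem:lock}}\label{app:lock}

\begin{proof}
Let $w$ be a minimizer and $\bar w=\sum_ssw_s/J$. The partial derivatives of the objective in~\eqref{eq:lock} are
\[
\lambda_s=z_s\,a'(w_s)+\theta\,\frac sJ\,a'(\bar w).
\]
If $w_s>0$, optimality gives $\lambda_s\le\lambda_l$ for every $l$. Since $\lambda_s\ge z_s/2$ and $\lambda_l\le z_l+\theta$, this proves (i).

If $z_l<\theta/(2J)$ and $s>l$, then $\lambda_s-\lambda_l\ge\theta/(2J)-z_l>0$, so $w_s=0$. The minimum can thus be restricted to the face $w_{l+1}=\dots=w_J=0$, which proves (ii).

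If all $z_s$ are positive, the objective is strictly convex and $w$ is unique. Otherwise, let $l$ be the first index with $z_l=0$. Then $w_s=0$ for $s>l$, strict convexity determines $w_s$ for $s<l$, and the constraint determines $w_l$. So $w$ is always unique, and hence continuous in $z$. As $\Lambda$ is a minimum of affine functions over a compact set, (iii) follows from Danskin's theorem.

Finally, $z_sa(w_s)+z_s\log z_s=z_s\log\frac{z_s}{1-w_s/2}$ is jointly convex in $(z_s,w_s)$. Minimizing a jointly convex function over $w$ preserves convexity in $z$, which proves (iv).
\end{proof}

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

\begin{proof}
\emph{The short locks.} Let $e:\R^m\to[0,\infty)$ be $b(t_i)$ or $c(t_i)$, seen as a function of $\xi=x^{(i)}$. It is $C^2$, with $\norm{\nabla^2e}\le K_0$ for a universal $K_0$. Since $e\ge0$, the descent lemma gives $\norm{\nabla e}^2\le2K_0e$. Consider
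\[
(\xi,w)\longmapsto e(\xi)\,a(w)+\tfrac{3K_0}2\norm\xi^2\qquad\text{on }\R^m\times[0,1].
\]
As $a''=(a')^2$, its second derivative in a direction $(\zeta,\upsilon)$ is
\[
a\,\nabla^2e[\zeta,\zeta]+2a'\upsilon\,\langle\nabla e,\zeta\rangle+e\,(a'\upsilon)^2+3K_0\norm\zeta^2 .
\]
This is nonnegative, because $0\le a\le1$ and $2|a'\upsilon\langle\nabla e,\zeta\rangle|\le e\,(a'\upsilon)^2+2K_0\norm\zeta^2$. So the function is jointly convex. Minimizing over the weights, as in Lemma~\ref{lem:lock}(iv), shows that
\[
\Lambda(e(\xi),z)+\tfrac{3K_0}2\norm\xi^2+z\log z
\]
is convex in $(\xi,z)$. On the other hand, $\Lambda(e(\xi),z)-\frac{K_0}2\norm\xi^2$ is a minimum of concave functions of $(\xi,z)$, hence concave. Both statements also hold for $\Lambda(z,e(\xi))$.

\emph{Smoothness in $x$.} Let $\Gamma(x,y)$ be the sum of $\Theta$ and of the first and third locks of all stages. Then $\Phi-\Gamma$ does not depend on $x$. Each term of $\Theta$ has a Lipschitz gradient with a universal constant. Each block of $x$ occurs in a bounded number of terms of $\Gamma$, and each end pin occurs in exactly one. For an end pin, $z\log z$ equals $\frac MTy_\pi\log y_\pi$ up to a linear function. Therefore $\frac K2\norm x^2+\frac MT\omega(y)\pm\Gamma(x,y)$ are both convex for a universal $K$, that is,
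\begin{equation}\label{eq:joint}
\big|D_\Gamma\big((x',y'),(x,y)\big)\big|\le\tfrac K2\norm{x'-x}^2+\tfrac MT\,D(y',y).
\end{equation}
With $y'=y$, this shows that $\nabla_x\Phi(\cdot,y)$ is $K$-Lipschitz. Enlarging $K$ if necessary gives (i).

\emph{The cross constant.} Let $g=\nabla_x\Phi(x,y')-\nabla_x\Phi(x,y)$. For every $\zeta\in\R^d$,
\[
\langle g,\zeta\rangle=D_\Gamma\big((x+\zeta,y'),(x,y)\big)-D_\Gamma\big((x+\zeta,y'),(x,y')\big)-D_\Gamma\big((x,y'),(x,y)\big).
\]
By~\eqref{eq:joint}, this is at most $K\norm\zeta^2+\frac{2M}TD(y',y)$. The choice $\zeta=g/(2K)$ gives $\norm g^2\le\frac{4KM}T\cdot2D(y',y)$.

\emph{Curvature in $y$.} The locks are concave, so $-\Phi(x,\cdot)-\tau\omega$ is convex. By Lemma~\ref{lem:lock}(iv), the sum of the middle locks becomes convex after adding $M\omega$. Together with~\eqref{eq:joint}, this shows that $\Phi(x,\cdot)+(\frac MT+M+\tau)\omega$ is convex. The coefficient is at most $3M$.

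\emph{The maximizer.} The functions $\Phi$ and $\nabla_x\Phi$ extend continuously to the closed simplex, on which $\Phi(x,\cdot)$ is strictly concave. The maximizer is thus unique. It lies in $\Y$, because the locks are Lipschitz while the entropy has infinite slope at the boundary. Danskin's theorem gives the formula for $\nabla\varphi$.

\emph{The initial gap.} By~\eqref{eq:param}, $M/n<\theta/(2T)$. So for $y$ near $y_0$, Lemma~\ref{lem:lock}(ii) gives $\Psi_i(x,y)=\Lambda(c(t_{i-1}),z_{i,0})\ge0$, and this vanishes when $x=0$. Hence $y_0$ is a local maximizer of $\Phi(0,\cdot)$, and a global one by concavity. It follows that $\varphi(0)=\Theta(0)=8$. For every $x$,
\[
\varphi(x)\ge\Phi(x,y_0)\ge\Theta(x)\ge-15B\,\sigma(5)\,(S+1).
\]
Thus $\varphi(0)-\inf\varphi\le KS$ after enlarging $K$ once more, which preserves all the previous bounds. Since $y_0=y^*(0)$, this is Assumption~\ref{ass:main}(iv).
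\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

\bibitem{BBT} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Math. Oper. Res.}, 42(2), 2017.

\bibitem{BCS} R.~I. Bo\c{t}, E.~R. Csetnek, and M.~Sedlmayer. An accelerated minimax algorithm for convex-concave saddle point problems with nonsmooth coupling function. \emph{Comput. Optim. Appl.}, 86, 2023.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{CT93} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM J. Optim.}, 3(3), 1993.

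\bibitem{CT94} G.~Chen and M.~Teboulle. A proximal-based decomposition method for convex minimization problems. \emph{Math. Program.}, 64, 1994.

\bibitem{CoT} E.~Cohen and M.~Teboulle. Alternating and parallel proximal gradient methods for nonsmooth, nonconvex minimax: a unified convergence analysis. \emph{Math. Oper. Res.}, 50(1), 2025.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29(1), 2019.

\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Math. Program.}, 194, 2022.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31(1), 2015.

\bibitem{LTZJ} H.~Li, Y.~Tian, J.~Zhang, and A.~Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In \emph{NeurIPS}, 2021.

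\bibitem{LJJ} T.~Lin, C.~Jin, and M.~I. Jordan. Near-optimal algorithms for minimax optimization. In \emph{COLT}, 2020.

\bibitem{LFN} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM J. Optim.}, 28(1), 2018.

\bibitem{Nem} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15(1), 2004.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OLR} D.~M. Ostrovskii, A.~Lowy, and M.~Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. \emph{SIAM J. Optim.}, 31(4), 2021.

\bibitem{TCP} G.~Tapia-Riera, C.~Castera, and N.~Papadakis. On the convergence of proximal algorithms for weakly-convex min-max optimization. \emph{Comput. Optim. Appl.}, 2026. arXiv:2603.28484.

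\bibitem{TCP2} G.~Tapia-Riera, C.~Castera, and N.~Papadakis. On the Chambolle--Pock method for weakly convex-strongly concave problems. arXiv:2612.33527, 2026.

\bibitem{TJNO} K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh. Efficient algorithms for smooth minimax optimization. In \emph{NeurIPS}, 2019.

\bibitem{WGY} Q.~Wu, Z.~Gu, and J.~Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229, 2026.

\bibitem{ZXSL} J.~Zhang, P.~Xiao, R.~Sun, and Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. In \emph{NeurIPS}, 2020.

\bibitem{ZXS} M.~Zhang, Z.~Xu, and A.~M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex--concave minimax optimization. arXiv:2609.17973, 2026.

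\bibitem{ZYGKH} S.~Zhang, J.~Yang, C.~Guzm\'an, N.~Kiyavash, and N.~He. The complexity of nonconvex-strongly-concave minimax optimization. In \emph{UAI}, 2021.

\bibitem{Zhao} R.~Zhao. A primal-dual smoothing framework for max-structured non-convex optimization. \emph{Math. Oper. Res.}, 49(3), 2024.

\end{thebibliography}

\end{document}
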